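# Wedges and Random Clocks: The Optimal Head Width for Attention Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier Rotations multiply an attention logit $q^\top k$ by a positive-definite function of the time lag, in expectation and for a fixed query and key. We ask how wide a head must be for this modulation to hold, within $\varepsilon$, for all queries, keys and times at once. For large content dimension $r$, we determine the answer for every continuous positive-definite prior, up to universal constants. It is $r$ times an explicit effective dimension of the prior. For Gaussian and Laplace priors it is $\Theta(r/\varepsilon)$, although every encoding linear in the content needs $\Omega(r/\varepsilon^2)$. The general construction replaces the tensor product of content and position by a wedge product. For Gaussian, Laplace and periodic Gaussian priors, ordinary RoPE is already optimal, provided its frequencies form random arithmetic progressions and its inputs pass through a position-independent nonlinearity. For decaying priors on long windows, independently sampled frequencies cannot achieve this with any nonlinearity.

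## 1 Introduction

Rotary position embedding (RoPE) [2] encodes time by rotating queries and keys. Chen et al. [1] showed that drawing its frequencies from the spectral measure of a prior $f$ gives an unbiased estimate of

$$q^\top k\,f(s-t).$$

They call this construction Random Fourier Rotations (RFR). Their ClockRoPE applies it to daily and weekly routines.

Their guarantee fixes $q$ and $k$ before the frequencies are drawn. In a network the order is reversed: frequencies are frozen at initialization, and queries and keys are learned afterwards. A uniform guarantee is impossible without extra width, because a rotation preserves norms and so some key always receives the full logit. This raises the question of **how much width a prior costs**.

Random features and random projections suggest a factor $\varepsilon^{-2}$, and the Welch bound appears to confirm it. We show that this factor comes from linearity in the content. Our contributions are:

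- **A width law for every prior.** For large $r$, the optimal width among all query and key maps is $\Theta(rN(\varepsilon))$, where $N(\varepsilon)\le f(0)/\varepsilon$ is read off the spectral measure (Proposition 3.1).
- **Random clocks.** For standard recency and routine priors, RoPE attains this width once $r\ge N\log(2+NL)$, where $L$ is the window length (Proposition 3.5).
- **Two obstructions.** For decaying priors, the Monte Carlo rate returns if the content maps are linear. It also returns, up to a logarithm, if the frequencies are independent (Propositions 4.1 and 4.2).

## 2 Related Work

### 2.1 Kernel-Based Positional Encoding

Stochastic positional encoding [3] and RFR [1] realize a positional kernel by Monte Carlo averaging. Jerad et al. [4] study periodic RoPE through formal languages. Karbevski [5] proposes nonlinear query projections on other grounds.

### 2.2 Uniform Approximation

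For a Gaussian prior, tensoring the content with random Fourier features [6, 7] gives uniform error $\varepsilon$ at width $O(r\varepsilon^{-2}\log(L/\varepsilon))$. Embeddings of families of subspaces [8] reduce this to $O((r+\log(L/\varepsilon))/\varepsilon^2)$, the best earlier bound we know. We replace its term $r/\varepsilon^2$ by the optimal $r/\varepsilon$.

Proposition 4.1 is a variant of the Welch bound for subspaces [9]. For periodic priors, our $N(\varepsilon)$ is within a factor of two of the degrees of freedom used in kernel methods [10].

### 2.3 Borrowed Tools

Our nonlinearity adapts Kashin representations [11] and the link between Kashin splittings and Grothendieck's theorem [12]. Wedge operators appear as extremal examples in the noncommutative Grothendieck inequality [13]. Random clocks combine the first-moment analysis of Count-Min [14] with the random dilations of sparse Fourier algorithms [15].

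Borsuk–Ulam is a classical tool for nonlinear widths [16] and has recently been applied to attention states [17]. Appendix A.2 adapts Pisier's logarithmic $K$-convexity argument [18] and the moment method for noncommutative Khintchine inequalities [19].

## 3 Methodology

### 3.1 Motivation

A *prior* is a function $f(t)=\int e^{2\pi i\xi t}\,d\mu(\xi)$, where $\mu$ is a finite symmetric positive measure. By Bochner's theorem, these are exactly the real continuous positive-definite functions.

An *encoding of width $d$* is a pair of arbitrary maps $Q(q,s),K(k,t)\in\mathbb R^d$. Here $q,k$ lie in the unit ball of $\mathbb R^r$ and $s,t\in[0,L]$. Its *error* is

$$\sup_{q,k,s,t}\big|Q(q,s)^\top K(k,t)-q^\top k\,f(s-t)\big|.$$

Error $\varepsilon$ preserves every softmax probability within a factor $e^{\pm2\varepsilon}$. We distinguish two special classes.

- An encoding is *linear* if $Q(q,s)=Q_sq$ and $K(k,t)=K_tk$.
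- It is *rotary* if $Q(q,s)=R(s)\phi(q)$ and $K(k,t)=R(t)\psi(k)$, where $R(t)$ is block diagonal with plane rotations by angles $2\pi\xi_jt$. The maps $\phi,\psi$ may be nonlinear.

To see why nonlinearity can help, let each content coordinate $i$ use its own approximation $F_i$ of $f$. The logit error is $\sum_iq_ik_i(F_i-f)$. For arbitrary $q,k$, it is governed by the largest of the errors $|F_i-f|$. If all coordinates of $q$ and $k$ are $O(r^{-1/2})$, it is governed by their average. We will show that the average can decay inversely with the width, and that a nonlinearity can spread out every query and key while preserving $q^\top k$ exactly.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Constants $c,C>0$ are universal unless stated otherwise.

### 3.2 The Width of an Arbitrary Prior

Let $\mu_c$ be the atomless part of $\mu$. Define the *effective dimension*

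$$N(\varepsilon)=\frac{\mu_c(\mathbb R)}{\varepsilon}+\sum_{\xi}\min\Big(1,\frac{\mu(\{\xi\})}{\varepsilon}\Big).$$

It is at least $1$ when $\varepsilon<f(0)$. Also $N(\varepsilon/C)\le CN(\varepsilon)$ for $C\ge1$, so in upper bounds it suffices to reach error $C\varepsilon$.

Let $\mu_\varepsilon$ be $\mu$ with every atom capped at $\varepsilon$. Its mass is $\varepsilon N(\varepsilon)$, and we write $g_\varepsilon$ for its prior. Call the window *long at level $\varepsilon$* if

$$\frac1{L^2}\int_0^L\!\!\int_0^L g_\varepsilon(s-t)^2\,ds\,dt\le2\varepsilon^2N(\varepsilon).\tag{1}$$

By Wiener's lemma, the left side tends to $\sum_\xi\mu_\varepsilon(\{\xi\})^2\le\varepsilon^2N(\varepsilon)$, so every sufficiently large window is long. For a periodic prior, one period is long by Parseval. If $\mu$ is a probability density bounded by $\kappa$, then $L\ge\kappa/\varepsilon$ suffices by Plancherel.

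**Proposition 3.1 (Width Law).** *Let $f$ be any prior, let $0<\varepsilon<f(0)$, and put $N=N(\varepsilon)$.*

*(a) Choose $W$ with $\mu(|\xi|>W)\le\varepsilon$. If $r\ge(CN)^{CN}\log(2+WL)$, there is an encoding with error at most $\varepsilon$ and width at most $CrN$.*

*(b) If the window is long at level $\varepsilon$, then for every $r$, every encoding with error at most $\varepsilon$ has width at least $rN/64$.*

#### 3.2.1 From Average Error to Uniform Error

We use the $M^*$ bound [20, Theorem 9.4.2]. If $\mathcal K\subset\mathbb R^m$ is bounded, $V$ is a uniformly random subspace of codimension $\ell$, and $g$ is a standard Gaussian vector, then

$$\mathbb E\operatorname{diam}(\mathcal K\cap V)\le C\ell^{-1/2}\,\mathbb E\sup_{y\in\mathcal K}g^\top y.\tag{2}$$

**Lemma 3.2 (Flattening).** *Consider a random linear encoding of $\mathbb R^{r_0}$ of width at most $\rho r_0$. Put $E(s,t)=Q_s^\top K_t-f(s-t)I$, and suppose that:*

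1. *$\mathbb E\|E(s,t)\|_1\le\varepsilon r_0$ for all $s,t$;*
2. *always $\|E(s,t)\|\le\Lambda\varepsilon$, where $\Lambda\ge1$;*
3. *$E$ is always $\Gamma\varepsilon$-Lipschitz in each variable, in operator norm.*

*Then for every $r$ there is an encoding of $\mathbb R^r$ with error at most $C\varepsilon$ and width at most*

$$C\rho\,\big(r+r_0\Lambda\log(2+\Gamma L)\big).$$

*It applies a direct sum of draws of the linear encoding to position-independent vectors $a(q),b(k)$ of norm at most $C$.*

*Proof.* Let $m$ be the least multiple of $3r_0$ that is at least $3r+r_0\Lambda\log(2+\Gamma L)$. Take the direct sum of $m/r_0$ independent draws, with block diagonal error $\mathbf E(s,t)$. Choose a grid $\mathcal G\subset[0,L]^2$ of spacing at most $1/\Gamma$ and size at most $(2+\Gamma L)^2$. Define a norm $\nu$ on $\mathbb R^m$ by

$$H=(\mathbf E^\top\mathbf E)^{1/2}+(\mathbf E\mathbf E^\top)^{1/2},\qquad \nu(x)^2=\varepsilon|x|^2+\max_{(s,t)\in\mathcal G}x^\top H(s,t)x.$$

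The singular value decomposition and Cauchy–Schwarz give $|x^\top\mathbf Ey|\le\nu(x)\nu(y)$ on the grid. By assumption 3,

$$|x^\top\mathbf E(s,t)y|\le3\nu(x)\nu(y)\qquad\text{for all }s,t.\tag{3}$$

*Typical vectors have small norm.* Put $\lambda=1/(8\Lambda\varepsilon r_0)$. Each block $H_1$ of $H$ satisfies $2\lambda\operatorname{tr}H_1\le1/2$ and $\mathbb E\operatorname{tr}H_1\le2\varepsilon r_0$. Hence

$$\mathbb E_g\,e^{\lambda g^\top H_1g}=\det(I-2\lambda H_1)^{-1/2}\le e^{2\lambda\operatorname{tr}H_1}\le1+4\lambda\operatorname{tr}H_1.$$

Independence of the blocks gives $\mathbb Ee^{\lambda g^\top Hg}\le e^{8\lambda\varepsilon m}$. Therefore

$$\mathbb E\,\nu(g)^2\le9\varepsilon m+\lambda^{-1}\log|\mathcal G|\le25\varepsilon m.$$

Fix draws for which $\mathbb E_g\nu(g)\le5\sqrt{\varepsilon m}$.

*Every vector has a representative of small norm.* Split $\mathbb R^m=V_0\oplus V_1\oplus V_2$ into uniformly random orthogonal subspaces of equal dimension. Let $\mathcal K$ be the unit ball of the dual norm of $\nu$. By (2), we can fix a splitting in which $\mathcal K\cap V_1^\perp$ and $\mathcal K\cap V_2^\perp$ both have diameter at most $C\sqrt\varepsilon$. By duality, for $i=1,2$ and every $u$,

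$$\min_{v\in V_i}\nu(u+v)=\max_{y\in\mathcal K\cap V_i^\perp}u^\top y\le C\sqrt\varepsilon\,|u|.$$

Identify $\mathbb R^r$ with a subspace of $V_0$. Let $a(q)$ minimize $\nu$ on $q+V_1$, and let $b(k)$ minimize $\nu$ on $k+V_2$. The two corrections are orthogonal to each other and to $V_0$, so

$$a(q)^\top b(k)=q^\top k.$$

The logit error is thus $a(q)^\top\mathbf E(s,t)b(k)$, which has absolute value at most $C\varepsilon$ by (3). Finally, $\nu(x)\ge\sqrt\varepsilon|x|$ bounds $|a(q)|$ and $|b(k)|$. ∎

#### 3.2.2 The Wedge Encoding

Tensoring the content with $n^2$ random Fourier features gives average error $1/n$ and multiplies the width by about $n^2$. Wedging with the same features gives the same order of average error, but multiplies the width by only about $n$.

*Proof of Proposition 3.1(a).* At most $N$ atoms of $\mu$ exceed $\varepsilon$. Tensoring the content with their sines and cosines represents them exactly, at width at most $rN$.

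From the rest of $\mu$, discard the part outside $[-W,W]$, at error at most $\varepsilon$. What remains is a symmetric measure $\mu_0\le\mu_\varepsilon$ with prior $f_0$. Its mass $S$ is at most $\varepsilon n$, where $n=\lceil N\rceil$. We may assume $S>0$.

Draw $\xi_1,\dots,\xi_{n^2}$ independently from $\mu_0/S$, and form the unit vectors

$$z(t)=\tfrac1n\big(\cos2\pi\xi_jt,\ \sin2\pi\xi_jt\big)_{j\le n^2}\in V=\mathbb R^{2n^2}.$$

Then $z(s)^\top z(t)$ has mean $f_0(s-t)/S$ and variance at most $n^{-2}$. Take the content space $\bigwedge^nV$, of dimension $r_0=\binom{2n^2}{n}$, and set

$$Q_tx=K_tx=\sqrt S\;z(t)\wedge x\ \in\ {\textstyle\bigwedge^{n+1}}V.$$

The ratio of width to content dimension is $(2n^2-n)/(n+1)\le2n$.

Let $\iota_u$ denote contraction with $u$, the adjoint of $x\mapsto u\wedge x$. The canonical anticommutation relation reads

$$\langle u\wedge x,v\wedge y\rangle=\langle u,v\rangle\langle x,y\rangle-\langle\iota_vx,\iota_uy\rangle.$$

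The error relative to $f_0$ is therefore

$$E(s,t)=\big(S\,z(s)^\top z(t)-f_0(s-t)\big)I-S\,\iota_{z(t)}^\top\iota_{z(s)}.$$

Complete a unit vector $u$ to an orthonormal basis of $V$. Then $\iota_u$ is isometric on the span of the basis wedges containing $u$, and it kills the others. So it has norm one and rank $r_0\cdot n/(2n^2)$. Consequently,

$$\mathbb E\|E(s,t)\|_1\le Sr_0\Big(\frac1n+\frac1{2n}\Big)\le2\varepsilon r_0.$$

Moreover, $Q_s^\top K_t$ and $f_0(s-t)I$ both have norm at most $S$ and are $2\pi WS$-Lipschitz in each variable. Apply Lemma 3.2 with $2\varepsilon$ in place of $\varepsilon$, and with $\rho=2n$, $\Lambda=n$, $\Gamma=2\pi Wn$. Since $r_0\le(2en)^n$, the resulting width is at most $CrN$ in the stated range of $r$. ∎

#### 3.2.3 No Encoding Is Narrower

**Lemma 3.3 (Nonlinear Rank Bound).** *Let $t_1,\dots,t_n\in[0,L]$, and suppose that $G=[f(t_i-t_j)]$ has $\ell$ eigenvalues greater than $n\varepsilon$. Then every encoding with error at most $\varepsilon$ has width $d\ge\ell r$.*

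*Proof.* Choose $\varepsilon'>\varepsilon$ so that these eigenvalues exceed $n\varepsilon'$. On the unit sphere, interpolate each $Q(\cdot,t_i)$ from a fine finite net by a continuous partition of unity, and take the odd part. The error stays below $\varepsilon'$.

Extend these maps, and the maps $K(\cdot,t_j)$, from the sphere by positive homogeneity. We obtain maps $Q_i,K_j$ on $\mathbb R^r$, with $Q_i$ continuous and odd, such that

$$|Q_i(x)^\top K_j(y)-G_{ij}\,x^\top y|\le\varepsilon'|x||y|.$$

Let $U\subset\mathbb R^n$ be the span of the top $\ell$ eigenvectors of $G$. If $d<\ell r$, the Borsuk–Ulam theorem gives a unit vector $(x_1,\dots,x_n)\in U\otimes\mathbb R^r$ with $\sum_iQ_i(x_i)=0$. Pairing this sum with $\sum_jK_j(x_j)$ yields

$$n\varepsilon'<\sum_{i,j}G_{ij}\,x_i^\top x_j\le\varepsilon'\Big(\sum_i|x_i|\Big)^2\le n\varepsilon',$$

a contradiction. ∎

**Lemma 3.4 (Choice of Times).** *Suppose the window is long at level $\theta$ and $N=N(\theta)\ge16$. Put $n=\lfloor N/16\rfloor$. There are $n$ times for which $G$ has at least $n/2$ eigenvalues of size at least $\theta N/2$.*

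*Proof.* Since $\mu\ge\mu_\theta$, we have $G\succeq G'=[g_\theta(t_i-t_j)]$. The diagonal entries of $G'$ equal $\theta N$. Averaging over independent uniform times and using (1), we find times with

$$\|G'-\theta NI\|_2^2\le2n^2\theta^2N.$$

So at most $8n^2/N\le n/2$ eigenvalues of $G'$ lie below $\theta N/2$. ∎

*Proof of Proposition 3.1(b).* If $N<16$, Lemma 3.3 with a single time gives $d\ge r$, which suffices. Otherwise apply Lemma 3.4 with $\theta=\varepsilon$. Since $\varepsilon N/2>n\varepsilon$, Lemma 3.3 gives $d\ge nr/2\ge rN/64$. ∎

### 3.3 Random Clocks: Application to Recency and Routine Priors

The wedge encoding is not rotary, and it needs very large $r$. Both drawbacks disappear for the usual priors.

Let $\tau$ be an even, positive, continuous probability density that is nonincreasing and $C^2$ on $(0,\infty)$. Call it *regular* if there are $A>0$ and $\alpha\in(0,1]$ such that, for $i=0,1,2$,

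$$\xi^i|\tau^{(i)}(\xi)|\le A\quad(\xi>0),\qquad \xi^i|\tau^{(i)}(\xi)|\le A\,\tau(B)\Big(\frac B\xi\Big)^{1+\alpha}\quad(\xi\ge2B\ge2).\tag{4}$$

A *regular prior* is either the prior with density $\tau$, for which we write $T=\infty$, or its periodization

$$f(t)=\frac1T\sum_{k\in\mathbb Z}\tau(k/T)\,e^{2\pi ikt/T},\qquad 1\le T<\infty.$$

Gaussian densities are regular, since $\xi^i|\tau^{(i)}(\xi)|\le C\xi^{-2}\tau(\xi/2)$ for $\xi\ge2$. So are the Matérn densities $\tau\propto(1+c\xi^2)^{-\gamma-1/2}$ with $\gamma>0$, taking $\alpha=\min(1,2\gamma)$. These include the Laplace prior. With time measured in units of $\sigma$, the periodized Gaussian has exactly the harmonic weights that ClockRoPE uses before truncation.

**Proposition 3.5 (Optimal Rotary Encoding).** *Let $f$ be a regular prior, $L\ge1$, $0<\varepsilon\le1$ and $N=N(\varepsilon)$. There is a rotary encoding with error at most $\varepsilon$ and width at most*

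$$C_\tau\,N\big(r+N\log(2+NL)\big).$$

*The constant does not depend on $T$. If $T<\infty$, all frequencies are multiples of $1/T$, so taking $L=T$ covers all real times.*

For Gaussian and Laplace priors, the width is

$$O\Big(\frac r\varepsilon+\frac{\log(2L/\varepsilon)}{\varepsilon^2}\Big).$$

The proof is in Appendix A.1. Its main step is a sampler whose expected absolute error with $n$ frequencies is $O(1/n)$ at every lag. Write $\langle x\rangle\in[-\frac12,\frac12)$ for $x$ reduced modulo one.

**Lemma 3.6 (Random Clock).** *Let $\hat h\ge0$ be even, $C^2$ on $\mathbb R$ and supported in $[-\frac12,\frac12]$, with inverse Fourier transform $h$. Let $p\ge n$ be prime or infinite. Draw $\omega$ uniformly from $\{0,\frac1p,\dots,\frac{p-1}p\}$, or from $[0,1)$ if $p=\infty$. Put*

$$F(t)=\sum_{|k|<n}\frac{n-|k|}{n^2}\,\hat h(\langle k\omega\rangle)\cos\big(2\pi\langle k\omega\rangle t\big),\qquad h_p(t)=\sum_{x\in p\mathbb Z}h(t-x),$$

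*where $\infty\mathbb Z=\{0\}$. Then for every real $t$,*

$$|F(t)-h_p(t)|\le C\|\hat h\|_{C^2},\qquad\mathbb E|F(t)-h_p(t)|\le\frac Cn\|\hat h\|_{C^2}.$$

*Proof.* Integration by parts gives $|h(t)|\le C\|\hat h\|_{C^2}/(1+t^2)$. Hence $\sum_{x\in\mathbb Z}|h(t-x)|\le C\|\hat h\|_{C^2}$. By Poisson summation,

$$\sum_{x\in\mathbb Z}e^{2\pi i\theta x}h(t-x)=\hat h(\langle\theta\rangle)\,e^{2\pi i\langle\theta\rangle t}.$$

Summing over $\theta=k\omega$ with the weights $(n-|k|)/n^2$ gives

$$F(t)=\sum_{x\in\mathbb Z}\Phi(\omega x)\,h(t-x),\qquad\Phi(y)=\Big|\frac1n\sum_{k=0}^{n-1}e^{2\pi iky}\Big|^2\in[0,1].$$

For $x\in p\mathbb Z$ we have $\Phi(\omega x)=1$, and these terms sum to $h_p(t)$. For any other $x$, only the constant Fourier coefficient of $\Phi$ survives averaging over $\omega$, so $\mathbb E\Phi(\omega x)=1/n$. Both claims follow from $0\le\Phi\le1$. ∎

The positivity of $\Phi$ is what turns a small mean into a small absolute error. Algorithm 1 summarizes the construction.

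> **Algorithm 1: Random Clock Encoding**
> 1. Split the spectrum into dyadic bands. Keep the dominant harmonics exactly.
> 2. For each remaining band, draw one $\omega$ and use the rescaled frequencies $\langle k\omega\rangle$ of Lemma 3.6, with the budgets of Appendix A.1.
> 3. Repeat independently for each of the $m$ coordinates of Lemma 3.2, obtaining $F_i(t)=\sum_lw_{il}\cos2\pi\xi_{il}t$.
> 4. For each token, compute $a(q)$ and $b(k)$ by the convex programs of Lemma 3.2.
> 5. Place $(\sqrt{w_{il}}\,a_i(q),0)$ and $(\sqrt{w_{il}}\,b_i(k),0)$ in plane $(i,l)$, and apply RoPE with frequency $\xi_{il}$.

## 4 Ablations

We now remove each ingredient in turn and prove what is lost.

### 4.1 Linear Content Maps

**Proposition 4.1 (Cost of Linearity).** *Let $f$ be any prior. Suppose the window is long at level $\theta$ and $N(\theta)\ge16$. Then every linear encoding of width at most $rN(\theta)/128$ has error at least $\theta\sqrt{N(\theta)}$.*

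*Proof.* Write $N=N(\theta)$, let $\varepsilon$ be the error, and take the $n$ times of Lemma 3.4. The block matrix $X=[Q_{t_i}^\top K_{t_j}]$ has rank at most $nr/4$. The matrix $G\otimes I_r$ has at least $nr/2$ eigenvalues of size at least $\theta N/2$. By Eckart–Young,

$$\frac{nr}4\Big(\frac{\theta N}2\Big)^2\le\|X-G\otimes I_r\|_2^2\le n^2r\varepsilon^2.$$

Now use $16n\le N$. ∎

Table 1 evaluates these bounds.

**Table 1.** Width per content dimension, up to constants, for small $\varepsilon$, long windows and large $r$.

| Prior | Optimal | Lower bound if linear |
|---|---|---|
| Any atomless $\mu$ with $f(0)=1$ | $1/\varepsilon$ | $1/\varepsilon^2$ |
| Periodic Gaussian, $\varepsilon\ge\sigma/T$ | $1/\varepsilon$ | $\min(1/\varepsilon^2,\ T/\sigma)$ |
| Periodic Gaussian, $\varepsilon<\sigma/T$ | $\frac T\sigma\sqrt{\log\frac{e\sigma}{T\varepsilon}}$ | the same |
| Periodic Laplace, unit scale | $\min(1/\varepsilon,\ (T/\varepsilon)^{1/2})$ | $\min(1/\varepsilon^2,\ (T/\varepsilon)^{2/3})$ |

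### 4.2 Independent Frequencies

**Proposition 4.2 (Cost of Independence).** *Let $f(0)=1$, and let $\mu$ have density at most $\kappa$. Draw $\xi_1,\dots,\xi_{d/2}$ independently from any densities bounded by $\kappa$. Suppose $2\le r\le d$ and $L\ge C(1+\kappa)d^8$. With probability at least $1-2\kappa/d$, every rotary encoding with these frequencies has error at least*

$$\frac{c}{\log d}\sqrt{\frac rd}.$$

The proof is in Appendix A.2. The maps $\phi,\psi$ are arbitrary and may be chosen after the draw. The result covers RFR for such priors, with or without folding. It does not cover the discrete distributions of periodic priors.

For example, take a Gaussian prior, $r=\lceil\sqrt d\rceil$ and $L=Cd^8$. Random clocks have error $O(\sqrt{\log d/d})$. At the same width, RFR has error $\Omega(d^{-1/4}/\log d)$, whatever network precedes it.

### 4.3 Small Content Dimension

The additive term in Proposition 3.5 is nearly necessary for aperiodic priors. Alon [21] proved that an $n\times n$ matrix with diagonal entries at least $1/2$ and off-diagonal entries at most $\delta$ in absolute value has rank at least $c\log n/(\delta^2\log(1/\delta))$, provided $1/(2\sqrt n)\le\delta<1/4$.

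For a regular prior with $T=\infty$, monotonicity of $\tau$ gives $|f(t)|\le\tau(0)/(\pi|t|)$. Fix a unit vector $q=k$ and take times spaced $\tau(0)/\varepsilon$ apart. For $\varepsilon<1/8$ and $L\ge C_\tau\varepsilon^{-4}$, Alon's theorem and Proposition 3.1(b) give

$$d\ge c\Big(\frac r\varepsilon+\frac{\log L}{\varepsilon^2\log(1/\varepsilon)}\Big).$$

In this range, Proposition 3.5 is therefore optimal for every $r$, apart from a factor $\log(1/\varepsilon)$ in its second term.

## 5 Conclusion

For large content dimension, modulating attention by a positive-definite prior costs $\Theta(N(\varepsilon))$ coordinates per content dimension. For Gaussian and Laplace priors, this is the square root of what any linear encoding needs. RoPE reaches the optimum for regular priors, using dependent frequencies and nonlinear content maps.

These are results about representation. We have not optimized constants or trained models. We leave open whether rotary encodings attain the width law for every prior, and whether the threshold on $r$ in Proposition 3.1(a) can be made polynomial in $N$.

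## A Proofs

### A.1 Proof of Proposition 3.5

Constants in this proof may depend on $\tau$.

**Bands.** Fix an even smooth $\chi\ge0$ supported in $\frac14\le|\xi|\le1$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi\ne0$. Put $\tau_j(\xi)=\tau(\xi)\chi(2^{-j}\xi)$. Build $f_j$ from $\tau_j$ in the same way that $f$ is built from $\tau$. Then

$$f=\tau(0)/T+\sum_jf_j.$$

Let $c_j$ be the $C^2$ norm of $\xi\mapsto2^j\tau_j(2^j\xi)$. We have $\tau_j\le2^{-j}c_j$, and its support contains at most $2^{j+1}T$ harmonics when $T<\infty$. Hence $\sup|f_j|\le2c_j$ for all $T$. By (4),

$$c_j\le C2^j\ \text{ for all }j,\qquad c_j\le CB\tau(B)(B/2^j)^\alpha\ \text{ if }2^j\ge8B\ge8.$$

**Active bands.** We choose a number $1\le M\le CN$, an index $j_0$ with $2^{j_0}\le16M$, and a set of *active* bands satisfying

$$c_j\le C\varepsilon M\,2^{-\alpha|j-j_0|}.\tag{5}$$

The rest of $f$ will be a nonnegative combination of at most $CM$ cosines, which we keep exactly.

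*Case $T\varepsilon\ge\tau(1)$.* Take $M=1/\varepsilon$ and $j_0=0$, and make all bands active. The bounds on $c_j$ with $B=1$ give (5). If $T=\infty$, then $M=N$. Otherwise every atom of $\mu$ is at most $\varepsilon\tau(0)/\tau(1)$, and the atoms with $|k|\le T$ have total mass at least $\tau(1)$. So $N\ge c/\varepsilon$.

*Case $T\varepsilon<\tau(1)$.* Choose $B>1$ with $\tau(B)=T\varepsilon$, and take $M=BT$. Every harmonic with $|k|\le BT$ has mass at least $\varepsilon$, so $M\le N$. Let $j_0$ be least with $2^{j_0}\ge8B$, and make the bands $j\ge j_0$ active. Since $B\tau(B)=\varepsilon M$, (5) holds. The other bands involve only harmonics with $|k|\le8M$.

**Sampling.** Give each active band the budget

$$n_j=\lfloor M2^{-\alpha|j-j_0|/2}\rfloor.$$

Discard the bands with $n_j=0$. By (5), each has $c_j\le C\varepsilon2^{-\alpha|j-j_0|/2}$. The remaining prior $\tilde f$ is therefore uniformly within $C\varepsilon$ of $f$. Treat each other active band as follows.

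- If $2^jT<n_j$, keep $f_j$ exactly. It has fewer than $n_j$ cosines.
- If $n_j\le2^jT<\infty$, choose a prime $p\in[2^{j+1}T,2^{j+2}T]$ by Bertrand's postulate, and set $b=p/T$.
- If $T=\infty$, set $p=\infty$ and $b=2^{j+1}$.

In the last two cases, apply Lemma 3.6 with $n=n_j$ and $\hat h(\xi)=b\tau_j(b\xi)$, and evaluate at $bt$. The function $\hat h$ is supported in $[-\frac12,\frac12]$ and has $C^2$ norm at most $Cc_j$. Also $h_p(bt)=f_j(t)$, by Poisson summation when $T<\infty$. In that case the sampled frequencies $b\langle k\omega\rangle$ are multiples of $1/T$.

Adding all parts gives a random function

$$F(t)=\sum_lw_l\cos2\pi\xi_lt,\qquad w_l\ge0,$$

with at most $CM$ terms. Summing over the retained active bands and using (5),

$$\mathbb E|F(t)-\tilde f(t)|\le C\sum_j\frac{c_j}{n_j}\le C\varepsilon,\qquad\sup_t|F(t)-\tilde f(t)|\le C\sum_jc_j\le C\varepsilon M.$$

Every retained band has $2^j\le16M^{1+2/\alpha}$. By Bernstein's inequality for band-limited functions, $F-\tilde f$ is $C\varepsilon M^{2+2/\alpha}$-Lipschitz.

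**Assembly.** The map $x\mapsto R(t)\big((\sqrt{w_l}\,x,0)\big)_l$ is a linear rotary encoding of $\mathbb R$ with score $xy\,F(s-t)$. Apply Lemma 3.2 to $\tilde f$, with $C\varepsilon$ in place of $\varepsilon$ and with

$$r_0=1,\qquad\rho=CM,\qquad\Lambda=M,\qquad\Gamma=M^{2+2/\alpha}.$$

Direct sums of rotary encodings are rotary, and so are their compositions with position-independent maps. The result has error at most $C\varepsilon$ and width at most $CM(r+M\log(2+ML))$. Using $M\le CN$ and rescaling $\varepsilon$ finishes the proof. ∎

### A.2 Proof of Proposition 4.2

We first pass from uniform error to trace-norm error.

**Lemma A.1 (Linearization).** *Let $e(q,k)=\sum_{j=1}^Du_j(q)v_j(k)$, where the $u_j,v_j$ are continuous on $S^{r-1}$, and suppose $|e|\le\delta$. Project each factor in $L^2$ onto the linear functions, and write the result as $q^\top Ek$. Then $\|E\|_1\le C\delta r\log(2D)$.*

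*Proof.* Replacing $k$ by $Ok$, with $O$ orthogonal, replaces $E$ by $EO$. So it suffices to bound $\operatorname{tr}E$.

Let $\mathcal T$ be the integral operator with kernel $e$, for the uniform probability measure. Let $\Pi_n$ project onto spherical harmonics of degree $n$, and put $a_n=\operatorname{tr}(\Pi_n\mathcal T)$. Then $a_1=\operatorname{tr}E/r$, and

$$\sum_n|a_n|\le\|\mathcal T\|_1\le\sqrt D\,\|\mathcal T\|_2\le\sqrt D\,\delta.$$

For $-1<x<1$, the operator $\sum_nx^n\Pi_n$ has the Poisson kernel $(1-x^2)/|q-xk|^r$, which is nonnegative with integral one. Hence $|\sum_na_nx^n|\le\delta$.

Truncate this series at degree $\ell=\lceil\log_2(2D)\rceil$. The resulting polynomial is bounded by $2\delta$ on $[-\frac12,\frac12]$. Bernstein's inequality at the midpoint gives $|a_1|\le4\ell\delta$. ∎

**The event.** Index the frequencies by $j\in\{\pm1,\dots,\pm d/2\}$, with $\xi_{-j}=-\xi_j$. Any form $\xi_a-\xi_b+\xi_c-\xi_e$ that is not identically zero has density at most $\kappa$. With probability at least $1-2\kappa/d$, all such forms have absolute value at least $d^{-5}$.

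Fix such frequencies, and let $t$ be uniform on $[0,L]$. Then each of these forms $\omega$ satisfies

$$|\mathbb Ee^{2\pi i\omega t}|\le d^{-3}.\tag{6}$$

Taking $c=e$ shows that this includes the differences $\xi_a-\xi_b$ with $a\ne b$.

**Linearizing the head.** Consider a rotary encoding with error at most $\varepsilon$, where $\varepsilon>0$. Interpolating as in Lemma 3.3, we may assume that $\phi,\psi$ are continuous on the sphere and that the error is at most $2\varepsilon$. Let $Uq$ and $Vk$ be their linear parts. Then

$$X(t)=U^\top R(t)V=\sum_jM_je^{2\pi i\xi_jt},$$

where the $d$ complex matrices $M_j$ have rank at most one. Lemma A.1 with $D=d+r$ gives

$$\|X(t)-f(t)I\|_1\le\eta r\quad(0\le t\le L),\qquad\eta=C\varepsilon\log d.$$

If $\eta>1/4$ we are done, so assume $\eta\le1/4$. By Plancherel, $\mathbb E|f(t)|\le\sqrt{\kappa/L}$. Thus

$$\mathbb E\|X(t)\|_1\le\Delta:=\big(\eta+\sqrt{\kappa/L}\big)r.$$

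**A moment inequality.** For orthogonal projections $P,P'$ on $\mathbb C^r$, put $Z_j=PM_jP'$ and $Y=PX(t)P'$. Define

$$\beta=\sum_j\|Z_j\|_2^2,\qquad\lambda=\max\Big(\Big\|\sum_jZ_jZ_j^*\Big\|,\Big\|\sum_jZ_j^*Z_j\Big\|\Big).$$

Then $\lambda\le\beta\le d\lambda$ and $\sum_j\|Z_j\|_2\le\sqrt{d\beta}$. By (6), $\mathbb E\|Y\|_2^2\ge\beta-\beta/d^2\ge\beta/2$.

Next expand $\mathbb E\|Y\|_4^4$ into terms $\operatorname{tr}(Z_aZ_b^*Z_cZ_e^*)$. Those whose frequency is identically zero belong to three families:

- $a=b$ and $c=e$. These terms are nonnegative and sum to $\operatorname{tr}\big[(\sum Z_jZ_j^*)^2\big]\le\lambda\beta$.
- $a=e$ and $b=c$. These equal $\|Z_aZ_b^*\|_2^2$ and sum to $\operatorname{tr}\big[(\sum Z_j^*Z_j)^2\big]\le\lambda\beta$.
- $c=-a$ and $e=-b$. By Cauchy–Schwarz, their absolute values sum to at most the sum of the second family.

By (6), all other terms contribute at most $d^{-3}(d\beta)^2\le\lambda\beta$. So $\mathbb E\|Y\|_4^4\le4\lambda\beta$. Hölder's inequality gives $(\mathbb E\|Y\|_2^2)^3\le(\mathbb E\|Y\|_1)^2\,\mathbb E\|Y\|_4^4$, and therefore

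$$\beta^2\le32\lambda\Delta^2.\tag{7}$$

**Removing large directions.** Start with $P=P'=I$. Since $\lambda\le\beta$, (7) gives $\beta\le32\Delta^2$.

While $\beta>0$, take a unit eigenvector attaining $\lambda$. It lies in the range of $P$ or of $P'$, and we remove it from that projection. This lowers $\beta$ by exactly $\lambda$. By (7), it raises $1/\beta$ by at least $\lambda/\beta^2\ge1/(32\Delta^2)$. After at most $\lfloor r/4\rfloor$ steps, we have $\beta\le128\Delta^2/r$.

The two ranges still intersect in dimension at least $3r/4$, so $\|PP'\|_1\ge3r/4$. Since each $Z_j$ has rank at most one,

$$\frac r2\le\|PP'\|_1-\eta r\le\|PX(0)P'\|_1\le\sum_j\|Z_j\|_2\le\sqrt{128\,d\Delta^2/r}.$$

Hence $\eta+\sqrt{\kappa/L}\ge\sqrt{r/(512d)}$. By the assumption on $L$, the term $\sqrt{\kappa/L}$ is at most half the right side. So $C\varepsilon\log d=\eta\ge c\sqrt{r/d}$. ∎
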